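# The Spectral Price of Fast Joins in Virtual-Ring Overlay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the overlay that Hua, Miller, Bertozzi, Qian and Wang propose for decentralized federated learning, each of $N$ clients draws $L$ coordinates and links to its neighbors on $L$ virtual rings. We determine how the mixing parameter $\lambda$ trades against the number of queries that a new client needs to join. We fix $L\ge2$, let clients draw their coordinate vectors independently from an arbitrary common law, and allow search and mixing only along ring links. In this model, joins with $N^{o(1)}$ queries cost exactly one ring: the best limiting $\lambda$ is the Ramanujan value for degree $2L-2$, and it is attained with $O(\log N)$ expected queries. For small $\alpha>0$, allowing $N^\alpha$ queries lowers this value by $\Theta(\alpha^2)$ if $L=2$ and by $\Theta(1/\ln^2(1/\alpha))$ if $L\ge3$. The threshold exponent for reaching the Ramanujan value for degree $2L$ lies in $(0,1/4]$ and equals $L^{-\Theta(\sqrt L)}$ as $L$ grows. Independent coordinates need exponent $1/2$. If repeated links may also be rewired, every positive exponent suffices.

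**Key words.** Decentralized federated learning; overlay networks; decentralized search; Ramanujan graphs.

**AMS subject classifications.** 05C50, 05C80, 68M14, 68W15.

## 1. Introduction

*Decentralized federated learning* (DFL) trains a model on $N$ clients that alternate local gradient steps with averaging over an overlay network. The averaging weights form a mixing matrix $\mathbf M$. The convergence and generalization bounds in Hua et al. [1] depend on the topology through $\lambda(\mathbf M)$, the largest absolute value of a nontrivial eigenvalue.

To make $\lambda$ small, [1] gives each client $L$ random coordinates. The $i$th coordinate places the client on the $i$th *virtual ring*, where it links to its two neighbors. Independent uniform coordinates give $\lambda\le\rho_L+o(1)$, where
$$\rho_L:=\frac{\sqrt{2L-1}}{L}$$
is the Ramanujan value. No graph of degree $2L$ does asymptotically better.

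Such an overlay is built one join at a time. It is observed in [1] that a newcomer can find its ring neighbors by successive queries, but the queries are not counted. With independent coordinates, a step along one ring lands at a random place on every other ring, and a join takes $N^{1/2+o(1)}$ queries. Correlating the coordinates can speed up the search without changing the number of rings or the rule for repairing failures. We ask: *how fast can joins be made before the spectral guarantee is lost?*

### 1.1. Our contribution

The first three results concern fixed $L\ge2$, independent clients with an arbitrary common coordinate law, and overlays that have only ring links. Their lower bounds hold for every law, every adaptive join protocol and every nonnegative symmetric mixing matrix.

- **Fast joins cost exactly one ring.** Joins with $N^{o(1)}$ queries force $\lambda\ge\rho_{L-1}-o(1)$. In particular, two rings, the case illustrated in [1], cannot give both such joins and a constant spectral gap. A simple law attains $\rho_{L-1}+o(1)$ with $O(L^2\log N)$ expected queries.

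- **The trade-off is determined up to constants.** With $N^\alpha$ queries and small $\alpha$, the best limiting $\lambda$ is $1-\Theta(\alpha^2)$ for $L=2$ and $\rho_{L-1}-\Theta(1/\ln^2(1/\alpha))$ for $L\ge3$.

- **The full guarantee needs polynomial joins, but far fewer than $\sqrt N$ queries.** The threshold exponent for $\lambda\le\rho_L+o(1)$ is positive, is at most $1/4$, and is $L^{-\Theta(\sqrt L)}$ for large $L$.

- **Rewiring removes the barrier.** The construction in [1] lets clients with a repeated neighbor link to one another. Its successor FedLay [2] keeps only ring links. We show that this difference matters: a suitable rewiring rule gives $\lambda\le\rho_L+\varepsilon$ with $N^\alpha$ expected queries, for all $\alpha,\varepsilon>0$.

### 1.2. Additional related works

**Practical network construction.** Virtual rings come from Space Shuffle [3]. FedLay [2] derives coordinates by hashing addresses, and proves that a join by greedy routing ends at the correct place. Law and Siu [5] maintain unions of random Hamiltonian cycles by inserting a newcomer at the ends of short random walks. There the network chooses the newcomer's positions, so our lower bound does not apply. Skip graphs are both searchable and expanding [9], but have logarithmic degree.

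**Decentralized search.** Kleinberg [6] showed that uniformly random shortcuts force polynomial search time. The exponent $1/2$ for independent coordinates is an instance of this phenomenon, and Lemma A.1 adapts his argument to arbitrary laws. Expansion and mixing in specific small-world models are studied in [10, 11]. Our routes use the distance-halving scheme of Naor and Wieder [7]; see also Koorde [8]. We know of no earlier trade-off between search cost and $\lambda$ that covers all coordinate laws.

**Spectral bounds.** Lemma A.2 is a local, weighted form of the Alon–Boppana bound [12]. Weighted bounds in terms of average degree appear in [13, 14]. We use Friedman's theorem [4], and the idea that rare small subgraphs can determine $\lambda$ is that of his "tangles". Lemma A.4 uses the IMS localization formula [15].

### 1.3. Notations

Matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\lambda(\mathbf M)$ is the norm of $\mathbf M$ on $\mathbf 1^\perp$. We write $\mathbf M[S]$ for a principal submatrix and $f_S$ for the restriction of a vector. Coordinates are taken modulo 1, and $|x-y|$ is their circular distance.

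"With high probability" (whp) refers to $N\to\infty$. The statement "$X\le x+o(1)$ whp" means that $X\le x+\varepsilon$ whp for each fixed $\varepsilon>0$. Implied constants may depend on parameters that are held fixed.

### 1.4. Organization

Section 2 states the model and the main bounds. Section 3 gives the coordinate laws that attain them, and Section 4 gives the join and rewiring protocols. Appendix A contains the proofs.

## 2. Theory of Ring Overlays

**Definition 2.1 (Ring overlay and mixing matrix).** The *label* of a node consists of coordinates $(x_1,\dots,x_L)\in[0,1)^L$ and an address in $[0,1]$. Ring $i$ orders the nodes cyclically by $x_i$, with ties broken by address as in [2]. The overlay $G$ is the $2L$-regular multigraph formed by the rings.

A *mixing matrix* is symmetric and nonnegative, has unit row sums, and vanishes on distinct nonadjacent pairs. We write $\mathbf P_j$ for the adjacency matrix of the first $j$ rings, divided by $2j$.

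The definition in [1] requires positive weights on every edge and on the diagonal. Our lower bounds cover those matrices. Our constructions meet that definition after mixing in $(\mathbf I+\mathbf P_L)/2$ with weight $1/N$.

**Assumption 1 (Independent clients).** The labels of the $N$ nodes and of the newcomer are independent and identically distributed. The coordinate vector has a law $\mu_N$, and the address is uniform and independent of it.

**Assumption 2 (Ring links only).** The newcomer knows $N$, $\mu_N$, its own label, and node 1 with its label. A *query* to a known node reveals that node's ring neighbors and their labels. Queries may be adaptive and randomized. A join succeeds when the newcomer has found its two neighbors on every ring. Mixing uses only edges of $G$.

Both assumptions are in force throughout, except that Section 4.1 relaxes the second. The two-hop tables of [1] change query counts by only a constant factor.

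**Definition 2.2.** For $\alpha>0$, let $\Lambda_L(\alpha)$ be the infimum of all $\lambda_*$ for which some laws $\mu_N$ have both of the following properties:

- For all large $N$, some protocol joins within $N^\alpha$ queries with probability at least $1/2$.
- Whp $G$ has a mixing matrix with $\lambda\le\lambda_*$.

Lemma A.2 gives $\Lambda_L(\alpha)\ge\rho_L$. The *join exponent* is
$$\alpha_L:=\inf\{\alpha:\Lambda_L(\alpha)=\rho_L\}.$$

We use the following known result. Its conclusion is trivial for $j=1$, since $\rho_1=1$.

**Theorem 2.3 (Friedman [4], model $\mathcal H_{n,d}$).** *For fixed $j\ge2$, the normalized adjacency matrix of a union of $j$ independent uniformly random Hamiltonian cycles has $\lambda\le\rho_j+o(1)$ whp.*

### 2.1. The lower bound

**Theorem 2.4 (Fast joins cost one ring).** *Fix $L\ge2$ and an integer $h\ge1$, and let*
$$k_h:=1+(2L-2)\sum_{t=0}^h(2L-3)^t,\qquad 0<\alpha<\frac1{10k_h}.$$
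*Under Assumptions 1–2, suppose that for all large $N$ some protocol joins within $N^\alpha$ queries with probability at least $1/2$. Then whp every mixing matrix of $G$ satisfies*
$$\lambda(\mathbf M)\ge\rho_{L-1}\Big(1-\frac{25}{(h+1)^2}\Big).$$
*In particular, $N^{o(1)}$ queries force $\lambda(\mathbf M)\ge\rho_{L-1}-o(1)$ whp.*

A fast search needs some nodes whose position on one ring predicts their position on another. These nodes may be a vanishing fraction of the network. The proof shows that they still fill entire balls in which the two rings coincide. Such a ball has degree at most $2L-2$, and no choice of weights compensates for this.

### 2.2. Tightness

**Theorem 2.5 (Trade-off).** *Let $\psi_2(\alpha)=\alpha^2$, and let $\psi_L(\alpha)=1/\ln^2(1/\alpha)$ for $L\ge3$. For each $L\ge2$ there are $c_1,c_2>0$ such that, for all sufficiently small $\alpha>0$,*
$$c_1\psi_L(\alpha)\le\rho_{L-1}-\Lambda_L(\alpha)\le c_2\psi_L(\alpha).$$

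**Theorem 2.6 (Join exponent).** *For every $L\ge2$,*
$$\tfrac1{10}(2L)^{-\lceil10\sqrt L\rceil}\le\alpha_L\le\tfrac14 .$$
*For $L\ge33$ we also have $\alpha_L\le1/K_L$, where*
$$K_L:=\Big(\frac{2L-1}4\Big)^{\lfloor\sqrt{2L-1}/8\rfloor}.$$
*Hence $\alpha_L=L^{-\Theta(\sqrt L)}$ as $L\to\infty$.*

The convergence bound in [1] contains the factor $(1-\lambda)^{-2}$. Its stability bound contains a constant $C_\lambda$ of order $(1-\lambda)^{-1}$ near $\lambda=1$. For two rings and $N^\alpha$ queries, the best attainable values of these factors are therefore $\Theta(\alpha^{-4})$ and $\Theta(\alpha^{-2})$ as $\alpha\to0$.

## 3. Network Topology Design

We use ring $L$ as an index for the other rings. Introduce *types* $\tau\in\{0,\dots,L-1\}$, and put
$$(i_0,\kappa_0)=(1,2),\qquad (i_\tau,\kappa_\tau)=(\tau,1)\quad\text{for }\tau\ge1.$$

**The doubling law.** Draw $x_1,\dots,x_{L-1}$ and $\tau$ independently and uniformly, and set
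$$x_L=\kappa_\tau x_{i_\tau}\bmod1 .$$
Thus the last coordinate either copies an earlier coordinate or doubles the first. This law does not depend on $N$.

**Theorem 3.1 (Logarithmic joins).** *Under the doubling law, a join takes $O(L^2\log N)$ queries in expectation, and $\lambda(\mathbf P_{L-1})\le\rho_{L-1}+o(1)$ whp.*

To let ring $L$ help with mixing, we make the correlated nodes rare.

**The port law.** Fix $\beta\in(0,1)$. Put $\delta=N^{-\beta}$, and choose an odd integer $n\sim N/\ln^2N$.

- With probability $1-\delta$, a node is *ordinary* and has independent uniform coordinates.
- With probability $\delta$, it is a *router*. It is drawn as in the doubling law, except that $x_{i_\tau}=(a+\tau/L)/n$ with $a$ uniform in $\{0,\dots,n-1\}$.

We call $(\tau,a)$ the router's *port*, and $i_\tau$ and $L$ its *pinned* rings. Since $n$ is odd, distinct ports pinned on a common ring are at least $1/(Ln)$ apart on that ring.

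**Theorem 3.2 (Sparse routers).** *Let $k\ge2$ be an integer with $(k+1)\beta>1$. Under the port law, the following hold whp.*

*(a) Any position on any ring can be reached from any node with $O(N^\beta\ln^3N)$ queries. The same bound holds for every join.*

*(b) If $k\le3$, or if $L\ge33$ and $k\le K_L$, then $\lambda(\mathbf P_L)\le\rho_L+o(1)$.*

*(c) Put $\gamma=\rho_{L-1}-\rho_L$. Let $H=\lceil2k/\gamma\rceil$ if $L=2$ and $H=\ln k+4$ if $L\ge3$. With $\eta=\rho_{L-1}/(4H^2)$,*
$$\lambda\big((1-\eta)\mathbf P_{L-1}+\eta\mathbf P_L\big)\le\rho_{L-1}-\eta\gamma/2+o(1).$$

### 3.1. Comparison to independent coordinates

**Proposition 3.3.** *With independent uniform coordinates, joining with probability at least $1/2$ requires $\Omega(\sqrt N/\ln^2N)$ queries. Whp $O(\sqrt N\ln N)$ queries suffice.*

For every $L\ge2$, the port law thus lowers the join cost from $N^{1/2+o(1)}$ to $N^{1/4+\varepsilon}$, with the same weights $\mathbf P_L$ and the same limiting $\lambda$.

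## 4. Practical Network Design

The newcomer *is at* $(i,y)$ if it knows the two consecutive nodes of ring $i$ between which it would lie if its $i$th coordinate were $y$.

**Transfers.** To move from $(i,y)$ to $(i',y')$, the newcomer looks for a node attaining
$$R=\min_v\max\{|x_i(v)-y|,\ |x_{i'}(v)-y'|\}.\tag{4.1}$$
It scans ring $i$ in order of distance from $y$, and stops when this distance exceeds the best value seen. It has then found a minimizer, from which it walks along ring $i'$ to $y'$. The number of queries is at most
$$O(1)+\#\{v:|x_i(v)-y|\le R\}+\#\{v:|x_{i'}(v)-y'|\le R\}.\tag{4.2}$$

**Routes.** Suppose the newcomer knows a node with last coordinate $z_0$ and wants to reach $(i,y)$. Write $y=0.b_1b_2\ldots$ in binary, and let $s=\lceil\log_2N\rceil$.

1. Walk past any tied nodes to $(L,z_0)$.
2. For $t=1,\dots,s$, put $z_t=(z_{t-1}+b_{s+1-t})/2$ and transfer $(L,z_{t-1})\to(1,z_t)\to(L,z_t)$.
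3. Now $|z_s-y|\le1/N$. Walk to $(L,y)$, and transfer to $(i,y)$ if $i<L$.

Every transfer here is between $(i_\tau,z)$ and $(L,\kappa_\tau z)$ for some $\tau$ and $z$. A join consists of $L$ routes.

### 4.1. Rewiring repeated links

Under the port law, a *twin* is a pair of routers that are consecutive, in address order, among the routers of one port. They are adjacent on both pinned rings.

Fix integers $r,\ell\ge2$. A twin is *lone* if no third router is within distance $2r+1$ of it in $G$. To form a *circuit* on twins $(u_0,v_0),\dots,(u_\ell,v_\ell)$, drop their ring-$L$ edges and add the links $v_ju_{j+1}$, with indices modulo $\ell+1$. This preserves all degrees. The ends of each twin remain adjacent, so ring queries work as before.

A rewiring is *valid* if it consists of one circuit for each non-lone twin, formed from that twin and $\ell$ lone twins, and no twin is used twice. In this subsection a query may also read or update the rewired links of a node.

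**Theorem 4.1 (Rewiring).** *For $L\ge2$ and $\alpha,\varepsilon>0$, there are $\beta,r,\ell$ such that the following hold whp under the port law.*

*(a) Valid rewirings exist, and the normalized adjacency matrix of each has $\lambda\le\rho_L+\varepsilon$.*

*(b) Starting from any valid rewiring, a newcomer can join and restore validity with at most $N^\alpha$ expected queries.*

## 5. Concluding Remarks

For independent clients and ring links only, the spectral guarantee of [1] can be kept with much cheaper joins, but not with subpolynomial ones. When joins must be subpolynomial, it is asymptotically optimal to reserve one ring for navigation.

The lower bounds are asymptotic and have large constants. They concern $\lambda$, rather than the training error on a particular task. The exact value of $\alpha_L$ remains open, even for $L=2$.

## Appendix A. Technical Proofs

### A.1. The lower bound

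Let $m=\lfloor N/\ln^2N\rfloor$. The order on labels that defines ring $i$ almost surely has no ties. We can therefore cut it into $m$ consecutive *cells*, each of probability $1/m$. Let $C_i\in\mathbb Z_m$ be the ring-$i$ cell of a random label, and put
$$w(a)=\max_{j\ne1,\ b}\Pr(C_1=a,\ C_j=b),\qquad W=\sum_aw(a).$$
Write $G(U)$ for the ring overlay on a set $U$ of labels.

**Proof of Theorem 2.4.** Put $k=k_h$ and $p=N^{-2\alpha}/\ln^3N$.

*Step 1: many heavy boxes.* Lemma A.1 below gives $W\ge Lp$ for large $N$. Cells with $w(a)<p/m$ contribute at most $p$ to $W$ in total. Every other cell contributes at most $1/m$, so at least $(L-1)pm$ cells have $w(a)\ge p/m$.

Hence there is one ring $j\ne1$ for which at least $pm$ cells $a$ have a partner $b$ with
$$\Pr(C_1=a,\ C_j=b)\ge p/m.$$
Each $b$ is a partner of at most $1/p$ cells. We can thus select at least $p^2m$ such *boxes* $(a,b)$, no two of which share $a$ or $b$.

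*Step 2: an auxiliary overlay.* Draw
$$N'=\lceil Np^{-5}\ln^4N\rceil=N^{1+10\alpha+o(1)}$$
independent labels. If $V$ is a uniformly random $N$-subset of this sample, then $G(V)$ has the law of $G$.

Each selected box contains at least $p^{-4}\ln^6N$ sample points in expectation. By Chernoff's bound, whp all selected boxes contain at least a quarter of that number. Fix such a sample.

By the Erdős–Szekeres theorem [16], any $t$ distinct numbers contain a monotone subsequence of length at least $\sqrt t$. So each box contains a *chain* of at least $\frac12p^{-2}\ln^3N$ points whose orders on rings $1$ and $j$ are equal or opposite. Let $U$ be the union of one chain from each box. Then $|U|\ge\frac12m\ln^3N$, so $|U|/N\to\infty$.

Different chains occupy different cells on both rings. In $G(U)$, an interior point of a chain therefore has the same two neighbors on rings $1$ and $j$. It has at most $2L-2$ distinct neighbors. Only $o(|U|)$ points are ends of chains.

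*Step 3: many good balls.* For $u\in U$, let $Z(u)$ be the set of sample points that lie, on some ring, strictly between $u$ and its predecessor or successor in $G(U)$. Then $Z(u)\cap U=\emptyset$ and $\sum_u|Z(u)|\le2LN'$.

Call $u$ *good* if it is interior to its chain and
$$|Z(u)|\le z:=N'/\sqrt{N|U|}.$$
At most $2L\sqrt{N|U|}=o(|U|)$ points violate this inequality. Degrees are bounded and $h$ is fixed, so all but $o(|U|)$ points have only good points within distance $h$ in $G(U)$.

Among these, greedily choose $\Omega(|U|)$ centers whose balls $B_1,B_2,\dots$ of radius $h+1$ are disjoint. Each ball has at most $k$ points.

*Step 4: thinning.* Let $Y$ count the balls contained in $V$. Then
$$\mathbb EY\ge\Omega(|U|)\Big(\frac{N-k}{N'}\Big)^k\ge N^{1-10\alpha k-o(1)}\to\infty .$$
Inclusions of disjoint sets in $V$ are negatively correlated. Thus $\operatorname{Var}Y\le\mathbb EY$, and $Y\ge\mathbb EY/2$ whp.

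Call $B_t\subseteq V$ *spoiled* if $V$ meets $Z(u)$ for some $u$ within distance $h$ of the center of $B_t$. Given $B_t\subseteq V$, this has probability at most $kzN/N'=o(1)$. By Markov's inequality, whp at most $\mathbb EY/4$ balls are spoiled.

So whp $V$ contains two unspoiled balls. Every point within distance $h$ of their centers has the same ring neighbors in $G(V)$ as in $G(U)$. Lemma A.2 with $q=2L-3$ completes the proof. ∎

**Lemma A.1.** *Suppose a protocol joins with probability at least $1/2$ using at most $Q$ queries, where $1\le Q\le N^{2/3}$. Then, for large $N$,*
$$W\ge\frac{m}{120LNQ^2}.$$

*Proof.* The probability that some cell contains no node is at most $Lme^{-N/m}=o(1)$.

Condition on the newcomer's label and the protocol's random choices. Let $a_0$ be the newcomer's ring-1 cell, and let $J$ consist of the $2Q+3$ ring-1 cells within distance $Q+1$ of $a_0$.

Initially expose the label of node 1. To answer a query at $v$, *open* the cell of $v$ and its two adjacent cells on each ring, one cell at a time. Opening a cell exposes all nodes in it. Stop if an opened cell is empty. Otherwise the answer to the query consists of exposed nodes and is determined by their labels.

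At every stage, the unexposed labels are independent, with their original law conditioned to avoid the opened cells. Those cells have total probability at most $3LQ/m\le1/2$. Call an opening on a ring $j\ne1$ *lucky* if it newly exposes a node whose ring-1 cell is in $J$. Given the past, this has probability at most $2N\sum_{a\in J}w(a)$.

Suppose that no cell is empty, node 1 is outside $J$, and no opening is lucky. By induction, after $t$ queries every exposed node is at least $Q+2-t$ cells from $a_0$ on ring 1. The newcomer's successor lies in cell $a_0$ or $a_0+1$, so the join fails.

Averaging over the uniformly distributed $a_0$ gives
$$\frac12\le o(1)+\frac{2Q+3}m+3LQ\cdot2N\cdot\frac{2Q+3}mW .$$
For large $N$ the first two terms sum to at most $1/4$. Since $2Q+3\le5Q$, the claim follows. ∎

**Lemma A.2.** *Let $q,h\ge1$ be integers and $\rho=2\sqrt q/(q+1)$. Suppose two vertices have disjoint balls of radius $h+1$, and every vertex within distance $h$ of either has at most $q+1$ distinct neighbors. Then every mixing matrix has $\lambda(\mathbf M)\ge\rho(1-25/(h+1)^2)$.*

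*Proof.* It suffices to find, in each ball of radius $h$, a vector with at least this Rayleigh quotient. The two supports are disjoint and nonadjacent, and some nonzero combination of the two vectors is orthogonal to $\mathbf 1$.

*Passing to a tree.* Fix one center $v$. Give each vertex $u$ within distance $h$ of $v$ exactly $q+1$ *slots*. There is one slot of weight $M_{uu'}$ for each distinct neighbor $u'$. The remaining slots have weight zero and lead back to $u$.

Build a $q$-ary tree of depth $h+1$ whose root lies over $v$. The children of the root correspond to any $q$ slots of $v$. The children of any other vertex correspond to all its slots except the reverse of the slot by which it was entered. A slot leading back to the same vertex is its own reverse.

Put $\theta=\pi/(h+1)$. Let $g_t=\sin\theta t$ for $0\le t\le h+1$, and $g_t=0$ for other integers $t$. Define $F=g_tq^{-t/2}$ at depth $t$, and let $f(u)$ be the Euclidean norm of $F$ on the tree vertices over $u$. Then
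$$\|f\|^2=\|g\|^2=(h+1)/2\ge1.$$

The tree edges over a graph edge $uu'$ form a matching. It covers all vertices over $u$ or $u'$ at which $F\ne0$. By the triangle inequality, $(f(u)-f(u'))^2$ is at most the sum of the squared differences of $F$ along this matching. Therefore
$$f^\top(\mathbf I-\mathbf M)f\le\sum_t\omega_{t+1}e_t,\qquad e_t=a_t^2,\quad a_t=g_{t+1}-\sqrt q\,g_t.$$
Here $\omega_t$ is the average weight of the edges between depths $t-1$ and $t$, and is zero outside $1\le t\le h+1$. The row sums give $\omega_t+q\omega_{t+1}\le1$ for every $t$.

*Eliminating the weights.* Put $y_t=(e_{t-1}+qe_t)/(q+1)^2\ge0$. Then
$$e_t=y_{t+1}+qy_t+\frac q{(q+1)^2}(2e_t-e_{t+1}-e_{t-1}).\tag{A.1}$$
The first two terms contribute
$$\sum_ty_t(\omega_t+q\omega_{t+1})\le\frac{\sum_te_t}{q+1}=(1-\rho\cos\theta)\|g\|^2.$$
For the last term, use
$$2g_t-g_{t+1}-g_{t-1}=(2-2\cos\theta)g_t-\sin\theta\cdot1_{t\in\{0,h+1\}}.$$
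Since $a_{-1}=a_{h+1}=0$, $a_0=\sin\theta$ and $a_h=-\sqrt q\sin\theta$, we get
$$2e_t-e_{t+1}-e_{t-1}\le2a_t(2a_t-a_{t+1}-a_{t-1})\le2\theta^2e_t+2\sqrt q\,\theta^2\,1_{t\in\{0,h\}}.$$
The right side is nonnegative and sums to at most $4(q+1)\theta^2\|g\|^2$. As $\omega_{t+1}\le1/q$, the last term of (A.1) contributes at most $4\theta^2\|g\|^2/(q+1)\le2\rho\theta^2\|g\|^2$. Hence
$$\frac{f^\top\mathbf Mf}{\|f\|^2}\ge\rho(\cos\theta-2\theta^2)\ge\rho\big(1-\tfrac52\theta^2\big),$$
and $\frac52\pi^2<25$. ∎

### A.2. Join costs

**Proof of Theorem 3.1.** The first $L-1$ rings are independent uniform cycles, so Theorem 2.3 gives the spectral bound.

Condition on node 1 and the newcomer. This fixes all positions visited by the routes. Consider a transfer between $(i_\tau,z)$ and $(L,\kappa_\tau z)$. A node of type $\tau$ with $|x_{i_\tau}-z|<t/2$ certifies that $R<t$. For $t\le1/2$, each of the nodes $2,\dots,N$ does so with probability $t/L$.

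A node at distance $t$ from one of the two positions is counted in (4.2) only if no other node certifies $R<t$. All coordinate marginals are uniform. Each count in (4.2) therefore has expectation at most
$$1+(N-1)\int_0^{1/2}2(1-t/L)^{N-2}\,dt\le1+2L.$$
A join uses $O(L\log N)$ transfers, and each of its other walks has expected cost $O(1)$. ∎

**Proof of Theorem 3.2(a).** Put $\Delta=N^{\beta-1}\ln^2N$, so that $n\Delta\to\infty$. Partition each ring into equal arcs with length between $\Delta/3$ and $\Delta/2$. Each arc of ring $i_\tau$ contains $\Omega(\ln^2N)$ routers of type $\tau$ in expectation. By Chernoff's bound and a union bound, whp:

- for each $\tau$, every arc of length $\Delta$ on ring $i_\tau$ contains a router of type $\tau$;
- every arc of length $2\Delta$ on any ring contains $O(N\Delta)$ nodes.

Every transfer in a route then has $R\le\Delta$. Each transfer or walk costs $O(N\Delta)$, and a route has $O(\log N)$ of them. ∎

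**Proof of Proposition 3.3.** Here $W=1/m$. Lemma A.1 shows that either $Q>N^{2/3}$ or $Q^2\ge m^2/(120LN)$.

For the upper bound, put $\Delta=\ln N/\sqrt N$. The same covering argument shows that whp every $\Delta\times\Delta$ square in any two coordinates contains a node, and every arc of length $2\Delta$ contains $O(N\Delta)$ nodes. Any transfer between distinct rings then costs $O(\sqrt N\ln N)$. Start on ring $L$ and transfer directly to the required positions on rings $1,\dots,L$ in turn. ∎

### A.3. The spectrum under the port law

Let $S$ be the set of routers and $S_r$ the set of nodes within distance $r$ of $S$ in $G$. A *cluster* is a component of $G[S_r]$. The proofs use Lemmas A.3–A.5, which follow them.

**Proof of Theorem 3.2(b) and (c).** Fix $r$. By Lemma A.3, whp each cluster contains at most $k$ routers and is a tree in which exactly the twins are joined by double edges. Each router belongs to at most two twins.

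For (b), Lemma A.5(a,b) with $q=2L-1$ gives $\|\mathbf P_L[S_r]\|\le\rho_L$. Apply Lemma A.4 with $\eta=1$ and arbitrarily large $r$.

For (c), let $f$ be supported on one cluster, and put $E=f^\top(\rho_{L-1}\mathbf I-\mathbf P_{L-1})f$. The first $L-1$ rings induce a simple forest on the cluster. Apply Lemma A.5(c), with $q=2L-3$, to each of its trees and sum. This gives
$$E\ge0,\qquad\|f_S\|^2\le\frac{4H^2}{\rho_{L-1}}E+\gamma\|f\|^2 .$$
The second copies of the double edges form a graph on $S$ of maximum degree at most two. The remaining edges form a tree of maximum degree at most $2L$. Hence
$$f^\top\mathbf P_Lf\le\rho_L\|f\|^2+\tfrac12\|f_S\|^2.$$
For $\mathbf M=(1-\eta)\mathbf P_{L-1}+\eta\mathbf P_L$, these inequalities yield
$$f^\top\mathbf Mf\le\Big(\rho_{L-1}-\frac{\eta\gamma}2\Big)\|f\|^2-\Big(1-\eta-\frac{2\eta H^2}{\rho_{L-1}}\Big)E.$$
The last bracket equals $\frac12-\eta\ge0$. Since $\mathbf M$ is nonnegative, $\|\mathbf M[S_r]\|\le\rho_{L-1}-\eta\gamma/2$. Lemma A.4 with arbitrarily large $r$ finishes the proof. ∎

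**Proof of Theorem 2.5.** Apply Theorem 3.2(a,c) with $\beta=\alpha/2$ and $k=\lfloor2/\alpha\rfloor$. Then $\eta=\Theta(\psi_L(\alpha))$, which gives the first inequality.

For the second, take the largest $h$ with $10\alpha k_h<1$ in Theorem 2.4. If $L=2$, then $k_h=2h+3$ and $h=\Omega(1/\alpha)$. In general $k_h\le(2L)^{h+1}$, so $h=\Omega(\ln(1/\alpha))$. ∎

**Proof of Theorem 2.6.** Whenever Theorem 3.2(b) applies to $k$, we may take any $\beta\in(1/(k+1),1)$. Part (a) then gives $\alpha_L\le1/(k+1)$. The choices $k=3$ and $k=\lfloor K_L\rfloor$ give the upper bounds.

For the lower bound, note that for $L\ge2$,
$$\frac{\rho_L^2}{\rho_{L-1}^2}=1-\frac{2L^2-4L+1}{2L^3-3L^2}\le1-\frac1{2L}<\Big(1-\frac1{4L}\Big)^2.$$
Take $h+1=\lceil10\sqrt L\rceil$. If $\alpha<\frac1{10}(2L)^{-(h+1)}$, Theorem 2.4 gives $\Lambda_L(\alpha)\ge\rho_{L-1}(1-\frac1{4L})>\rho_L$. ∎

**Proof of Theorem 4.1.** Choose $0<\beta<\min\{\alpha,1\}/3$. Choose $r$ and $\ell$ so that $2/r^2+1/(\ell+1)<\varepsilon$.

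*Supply of lone twins.* A given port has at least two routers with probability $(\frac12+o(1))(N\delta/(Ln))^2\ge\delta^2$. These events are negatively correlated across the $Ln$ ports, and $n\delta^2\to\infty$. So whp at least $n\delta^2$ ports hold a twin.

By Lemma A.3, whp only $o(n\delta^2)$ twins are not lone. Thus valid rewirings exist, and each leaves at least $n\delta^2/2$ ports with an unused lone twin.

*Joining.* A join changes $O(1)$ edges of $G$. It therefore creates, destroys or reclassifies only $O(1)$ twins, all within bounded distance of the newcomer. Dissolve the circuits through these twins. Then build a circuit for each of the $O(1)$ non-lone twins that lacks one.

To find an unused lone twin, route to a uniformly random port and inspect a neighborhood of bounded radius. Each trial succeeds with probability $\Omega(\delta^2)$. It costs $O(N^\beta\ln^3N)$ queries, because adding one node preserves both properties in the proof of Theorem 3.2(a). The expected total is $N^{3\beta+o(1)}\le N^\alpha$.

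*Spectrum.* Put $q=2L-1$. A cluster that meets no circuit has either no twin or one lone twin. Its adjacency matrix has norm at most $2\sqrt q$ by Lemma A.5.

Let $\mathbf A$ be the rewired adjacency matrix on the union of the other clusters. Each of these clusters has lost all its repeated edges and is now a simple tree. Each circuit passes through one cluster containing a non-lone twin and through $\ell$ clusters that no other circuit meets.

For each $j\in\{0,\dots,\ell\}$, deleting the $j$th new link of every circuit therefore leaves a forest. Its adjacency matrix $\mathbf A_j$ has norm at most $2\sqrt q$. If $\mathbf B$ is the adjacency matrix of all the new links, then $\|\mathbf B\|\le2$ and
$$\mathbf A=\frac1{\ell+1}\Big(\sum_{j=0}^\ell\mathbf A_j+\mathbf B\Big).$$
Hence $\|\mathbf A\|\le2\sqrt q+2/(\ell+1)$. Rewiring changes only entries in $S\times S$, so Lemma A.4 with $\eta=1$ gives $\lambda\le\rho_L+\varepsilon$. ∎

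**Lemma A.3.** *Fix integers $r,k\ge1$ with $(k+1)\beta>1$. Let $G^-$ be $G$ with the ring-$L$ edge of every twin deleted. Whp:*

*(i) $|S_r|=o(N)$;*

*(ii) each cluster has at most $k$ routers;*

*(iii) $G^-$ induces a tree, without parallel edges, on each cluster;*

*(iv) only $o(n\delta^2)$ twins have a third router within distance $2r+1$.*

*Proof.* Part (i) follows from $\mathbb E|S|=\delta N$ and the degree bound.

The ordinary nodes alone ensure that whp all gaps on all rings are at most $\sigma=4\ln N/N$. It thus suffices to count configurations in which the ends of each ring-$i$ edge have $i$th coordinates within $\sigma$.

Condition on which nodes are routers and on their types. The labels remain independent. For large $N$, any single coordinate lies in a prescribed arc of length $2\sigma$ with probability at most $1/n$. Two coordinates of one node are independent unless they belong to the two pinned rings of a router.

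Consider a fixed tree with $t$ vertices, with a ring assigned to each edge and $j$ specified vertices required to be routers. Revealing the vertices outward from a root shows that its expected number of copies is at most
$$N^t\delta^jn^{-(t-1)}=N^{1-j\beta+o(1)}.\tag{A.2}$$
The routers of a cluster are connected under the relation of being within distance $2r+1$. A cluster with more than $k$ routers therefore yields a tree with at most $k(2r+1)+1$ vertices that contains $k+1$ routers. Now (A.2) proves (ii). With $j=3$ and Markov's inequality, it also proves (iv).

By (ii), clusters have size at most a constant $s$. Suppose $G^-$ has a cycle in a cluster, possibly of length two. Call a vertex of the cycle a *turn* if its two cycle edges lie on different rings. Since $s<N$, there are at least two turns.

We claim that at some turn, the two rings are not the pinned pair of a router. Suppose otherwise. Consecutive turns would then be pinned on a common ring at distance at most $s\sigma<1/(Ln)$, so they would share a port. The path between them would have coordinate length zero, so almost surely it would consist of routers of that port. The cycle would then contain the ring-$L$ edge of a twin, which is absent from $G^-$. This proves the claim.

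Attach a shortest path in the cluster from the cycle to a router; the path may be trivial. The resulting graph has $t\le s$ vertices and $t$ edges. Reveal the labels around the cycle, taking the turn from the claim last, and then along the path. That turn must satisfy two independent constraints. The expected number of copies is at most $N^t\delta n^{-t}=o(1)$. There are boundedly many such graphs, so (iii) follows. ∎

**Lemma A.4.** *Fix $r\ge1$ and $\eta\in[0,1]$. Whp every symmetric stochastic matrix $\mathbf M$ that agrees with $(1-\eta)\mathbf P_{L-1}+\eta\mathbf P_L$ outside $S\times S$ satisfies*
$$\lambda(\mathbf M)\le\max\big\{(1-\eta)\rho_{L-1}+\eta\rho_L,\ \|\mathbf M[S_r]\|\big\}+\frac2{r^2}+o(1).$$

*Proof.* Let $f\perp\mathbf 1$ be a unit vector. Put
$$\phi(v)=\frac\pi2\min\Big\{1,\frac{(\operatorname{dist}_G(v,S)-1)_+}r\Big\},\qquad f_1=f\cos\phi,\qquad f_2=f\sin\phi.$$
Then $\|f_1\|^2+\|f_2\|^2=1$, and
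$$f^\top\mathbf Mf-f_1^\top\mathbf Mf_1-f_2^\top\mathbf Mf_2=\sum_{u,v}M_{uv}f(u)f(v)\big(1-\cos(\phi(u)-\phi(v))\big).$$
Whenever $M_{uv}>0$, we have $|\phi(u)-\phi(v)|\le\pi/(2r)$. So this sum has absolute value at most $2/r^2$.

The vector $f_1$ is supported on $S_r$, which gives $|f_1^\top\mathbf Mf_1|\le\|\mathbf M[S_r]\|\,\|f_1\|^2$.

Let $\mathbf M_0$ be the matrix $(1-\eta)\mathbf P_{L-1}+\eta\mathbf P_L$ of the overlay formed by the ordinary nodes alone. Theorem 2.3 and the triangle inequality give $\lambda(\mathbf M_0)\le(1-\eta)\rho_{L-1}+\eta\rho_L+o(1)$ whp.

Nodes outside $S_1$ have the same ring neighbors in both overlays, and $f_2$ vanishes on $S_1$. Thus $f_2^\top\mathbf Mf_2=f_2^\top\mathbf M_0f_2$. Moreover,
$$|\langle f_2,\mathbf 1\rangle|=|\langle f_2-f,\mathbf 1\rangle|\le|S_r|^{1/2}=o(\sqrt N).$$
Hence $|f_2^\top\mathbf Mf_2|\le\lambda(\mathbf M_0)\|f_2\|^2+o(1)$. Adding the three bounds proves the lemma. ∎

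**Lemma A.5.** *Let $\mathbf A$ be the adjacency matrix of a finite tree with some edges doubled. Suppose that all degrees, counted with multiplicity, are at most $q+1$, and that each vertex meets at most two double edges. Let $S$ be a set of at most $k$ vertices that contains the ends of all double edges, where $k\ge1$.*

*(a) If $q\ge3$ and $k\le3$, then $\|\mathbf A\|\le2\sqrt q$.*

*(b) If $q\ge64$ and $k\le(q/4)^{\lfloor\sqrt q/8\rfloor}$, then $\|\mathbf A\|\le2\sqrt q$.*

*(c) Suppose there are no double edges. Then $\|\mathbf A\|\le2\sqrt q$. Given $\gamma>0$, put $H=\lceil2k/\gamma\rceil$ if $q=1$ and $H=\ln k+4$ if $q\ge3$. In these cases every $f$ satisfies*
$$\|f_S\|^2\le\frac{2H^2}{\sqrt q}f^\top(2\sqrt q\,\mathbf I-\mathbf A)f+\gamma\|f\|^2 .$$

*Proof.* Since $\mathbf A$ is nonnegative, its norm is its largest eigenvalue.

For (a), there are at most two double edges, and we can choose a root that meets all of them. Define $\varphi=1$ at the root. Moving away from the root, multiply $\varphi$ by $q^{-1/2}$ along a single edge and by $2\sqrt q/(q+1)$ along a double edge. The ratio $\mathbf A\varphi/\varphi$ is then bounded as follows.

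- At a vertex entered by a single edge, it is at most $\sqrt q+q/\sqrt q=2\sqrt q$.
- At a vertex entered by a double edge, it is at most $(q+1)/\sqrt q+(q-1)/\sqrt q=2\sqrt q$.
- At the root, it is at most $8\sqrt q/(q+1)+(q-3)/\sqrt q$. This is at most $2\sqrt q$ because $(q-1)(q-3)\ge0$.

As $\varphi>0$, part (a) follows.

For (b) and (c), root the tree at a leaf. Let $(\mathbf Tf)(v)$ be $q^{-1/2}f(\text{parent of }v)$ times the multiplicity of the edge to the parent, and let it be zero at the root. Then $\mathbf A=\sqrt q(\mathbf T+\mathbf T^\top)$, so
$$q^{-1/2}f^\top(2\sqrt q\,\mathbf I-\mathbf A)f=\|(\mathbf I-\mathbf T)f\|^2+\|f\|^2-\|\mathbf Tf\|^2.\tag{A.3}$$
Let $\mathbf\Pi$ denote restriction to $S$. Since $\mathbf T$ is nilpotent, $f=\sum_{j\ge0}\mathbf T^j(\mathbf I-\mathbf T)f$. Therefore
$$\|f_S\|\le\Big(\sum_{j\ge0}\|\mathbf\Pi\mathbf T^j\|\Big)\|(\mathbf I-\mathbf T)f\|.\tag{A.4}$$

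For (b), the squared multiplicities of the edges from a vertex to its children sum to at most $q$ outside $S$, and to at most $q+4$ on $S$. Thus
$$\|\mathbf Tf\|^2\le\|f\|^2+\frac4q\|f_S\|^2.\tag{A.5}$$
Put $J=\lfloor\sqrt q/8\rfloor$. For $j<J$ we have $\|\mathbf\Pi\mathbf T^j\|\le(1+4/q)^{j/2}\le2$. Each row of $\mathbf T^j$ has at most one nonzero entry, of size at most $(4/q)^{j/2}$. So for $j\ge J$,
$$\|\mathbf\Pi\mathbf T^j\|\le\sqrt k\,(4/q)^{j/2}\le4^{-(j-J)}.$$
The sum in (A.4) is therefore at most $2J+2\le\sqrt q/2$. Together with (A.5), this shows that (A.3) is nonnegative, which proves (b).

For (c), we have $\|\mathbf T\|\le1$. Hence (A.3) is at least $\|(\mathbf I-\mathbf T)f\|^2$, which gives the norm bound. It remains to show that
$$\|f_S\|^2\le2H^2\|(\mathbf I-\mathbf T)f\|^2+\gamma\|f\|^2.$$
If $q\ge3$, this follows from (A.4), because $\sum_j\min\{1,\sqrt k\,q^{-j/2}\}\le\ln k+4$.

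If $q=1$, put $\bar f=H^{-1}\sum_{j=0}^{H-1}\mathbf T^jf$. Telescoping gives $\|f-\bar f\|\le H\|(\mathbf I-\mathbf T)f\|$. The ancestors of a vertex are distinct, so Cauchy–Schwarz gives $\bar f(v)^2\le\|f\|^2/H$. Consequently
$$\|f_S\|^2\le2H^2\|(\mathbf I-\mathbf T)f\|^2+\frac{2k}H\|f\|^2,$$
and $2k/H\le\gamma$. ∎
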